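# A Simple Evolutionary Algorithm with a Fixed Seed: Minimization of Almost Spherical Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gauss-mutations and the 1/5-rule, the (1+1) evolution strategy needs Θ(n) steps to halve its distance from the optimum of Sphere in ℝⁿ. We determine how much of this performance is owed to randomness. The Gaussian vectors are drawn once and then fixed. The resulting deterministic algorithm is judged by its worst case over the functions |x|²/2 + h(x) with η-Lipschitz ∇h. Our results hold with overwhelming probability over the seed, for runs of up to exp(n^{1/20}) steps.

The 1/5-rule with phases of n steps has a threshold at η = Θ(1/ln n). Below it, O(n) steps per halving suffice on all functions and from all starting points, apart from the time needed to correct the initial step size. Above it, for suitable initial step sizes of the optimal order, there is a function on which no improvement occurs in exp(n^{1/20}) steps, although its condition number tends to 1.

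No other adaptation restores the linear runtime. For constant η ≤ 1/2, every deterministic choice of step lengths that never accepts a worse point, exact line search included, needs Ω(n ln n · ln(1/ε)) steps in the worst case to reduce the distance by a sufficiently small factor ε. A fixed schedule attains this bound if the initial distance is known up to a constant factor.

## 1 Introduction

Once a randomized algorithm has been analyzed, algorithm theory asks whether its random choices are needed. The standard test, due to Adleman (1978), is to make these choices once and to reuse them on all inputs. An evolution strategy with a hard-coded seed does just this. We carry out the test for the (1+1) evolution strategy ((1+1) ES) of Rechenberg (1973).

A *seed* is a sequence $z_1,z_2,\dots$ of independent standard Gaussian vectors in $\mathbb R^n$. Given a search point $x_1$ and a scaling factor $s_1>0$, step $t$ of the (1+1) ES minimizing $f$ is as follows.

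1. Form the mutant $y_t:=x_t+s_tz_t$.
2. If $f(y_t)\le f(x_t)$, the step is a *success* and $x_{t+1}:=y_t$. Otherwise $x_{t+1}:=x_t$.
3. Obtain $s_{t+1}$ from the adaptation rule.

**Definition 1.** The *1/5-rule* keeps the scaling factor constant during *phases* of $n$ steps. It doubles the factor after a phase with at least $n/5$ successes and halves it after any other phase. The *stepwise 1/5-rule* multiplies the factor by a constant $A\in(1,2]$ after each success and by $A^{-1/4}$ after each failure.

Jägersküpper (2002) proved that the 1/5-rule needs $\Theta(n)$ expected steps per halving of the distance on Sphere, and that no adaptation of isotropic mutations has a better order. Akimoto, Auger, and Glasmachers (2018) obtained the same order for the stepwise rule. Morinaga, Fukuchi, Sakuma, and Akimoto (2022) treated smooth strongly convex functions. He (2026) showed that the stepwise rule needs $O(n)$ expected steps per halving on every such function of bounded condition number. These results support Rechenberg's view that Sphere is a model for many other functions. In all of them the function is fixed before the seed is drawn.

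Less is known about the opposite order. Quasi-random mutations were studied by Auger, Jebalia, and Teytaud (2005). For direct search, the usual deterministic bounds are quadratic in $n$ (Dodangeh, Vicente, and Zhang (2016)), whereas the randomized ones are linear (Gratton, Royer, Vicente, and Zhang (2015)). This, however, compares upper bounds. Peng, Tang, and Jia (2026) do separate deterministic from randomized derivative-free methods, using nonconvex functions whose curvature has small trace. Our functions are as close to Sphere as one may wish.

**Definition 2.** For $0<\eta\le1/2$, the class $\mathcal F_\eta$ consists of all functions $f(x)=|x|^2/2+h(x)$ on $\mathbb R^n$ for which $\nabla h$ is $\eta$-Lipschitz. The minimizer of $f$ is denoted by $x^*$. The *runtime* $T(f,\varepsilon)$ is the number of steps until $|x_t-x^*|\le\varepsilon|x_1-x^*|$.

For twice differentiable $f$, this means that the Hessian has its eigenvalues in $[1-\eta,1+\eta]$.

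**Definition 3.** An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-n^{\Omega(1)})$. Our time horizon is $H:=\lceil\exp(n^{1/20})\rceil$.

We show that w.o.p. the seed has the following three properties within this horizon.

- For $\eta\ge C/\ln n$, both versions of the 1/5-rule make no progress for $H$ steps on some $f\in\mathcal F_\eta$, when started with $s_1=|x_1-x^*|/(4n)$ (Theorem 1).
- For $\eta\le c/\ln n$, the 1/5-rule with phases keeps its linear runtime on all of $\mathcal F_\eta$ simultaneously (Theorem 2).
- For constant $\eta$, small $\varepsilon$, and an initial distance known up to a constant factor, the best deterministic adaptation has worst-case runtime $\Theta(n\ln n\cdot\ln(1/\varepsilon))$ (Theorem 3).

The logarithm has a geometric cause. In $k$ nearly orthogonal steps the search point covers a distance proportional to $\sqrt k$. The $k$ slopes met in these steps also form a vector of length proportional to $\sqrt k$. So on each time scale the term $h$ can cancel a fraction of order $\eta$ of the slopes, and there are $\Theta(\ln n)$ scales.

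For quadratic functions this effect is known as the logarithmic norm of triangular truncation (Kwapień and Pełczyński (1970)). Oswald (1994) showed that it slows down successive over-relaxation, and his is the closest earlier lower bound that we know. Theorem 3 allows arbitrary adaptive step lengths. Its proof uses a resisting oracle in the sense of Nemirovski and Yudin (1983).

Section 2 collects properties of a typical seed. Sections 3 and 4 construct the hard functions, and Section 5 analyzes the 1/5-rule below the threshold. The theorems are assembled in Section 6. Three calculations are placed in appendices. Throughout, $n$ is sufficiently large, and $c$ and $C$ are positive constants that may change from line to line.

## 2 Fixed Gauss-mutations and smooth functions

Let $u_t:=z_t/|z_t|$. For a constant integer $B$, we cut the run into *windows* of $B$ phases, that is, of $N:=Bn$ steps. For a constant $\alpha>0$, a *block* is any set of $m:=\lfloor\alpha n\rfloor$ consecutive steps. Matrix norms are spectral norms. The first lemma is proved in Appendix A.

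**Lemma 1.** *Let $\alpha$ be sufficiently small and $B$ sufficiently large. W.o.p. the following holds for the first $2H$ steps.*

- (S1) *$|z_t|^2=(1+O(n^{-1/4}))\,n$ for every $t$.*
- (S2) *The matrix $Z$ whose columns are the $z_t$ of a window satisfies $\|Z\|\le2\sqrt N$.*
- (S3) *$|\sum_{t\in S}z_t|\ge n/30$ for every set $S$ of at least $n/5$ steps of one phase.*
- (S4) *In every window, $\sum_t\max\{0,-\langle g,z_t\rangle\}\ge N|g|/4$ for all $g\in\mathbb R^n$.*
- (S5) *In every block, the strictly lower triangular part $\Gamma$ of the Gram matrix $(\langle u_t,u_i\rangle)$ satisfies $\|\Gamma\|\le1/4$.*

The next lemma bounds the effect that a moving gradient can have on the slopes. Its proof is the dyadic argument of the Rademacher–Menshov theorem.

**Lemma 2.** *Let $Z$ have columns $z_1,\dots,z_N$, let $x_{t+1}=x_t+a_tz_t$ for some $a\in\mathbb R^N$, and let $G:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz. Then*
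$$\Big(\sum_{t=1}^N\langle G(x_t)-G(x_1),z_t\rangle^2\Big)^{1/2}\le L\,\|Z\|^2\,\lceil\log_2N\rceil\,|a|.$$

*Proof.* After padding with zero columns, $N$ is a power of two. For a dyadic interval $I$ with second half $I^+$, put $\Delta_I:=G(x_{\min I^+})-G(x_{\min I})$. Then $|\Delta_I|^2\le L^2\|Z\|^2\sum_{t\in I}a_t^2$, and
$$G(x_t)-G(x_1)=\sum_{I:\,t\in I^+}\Delta_I .$$
Summing over the intervals of one fixed length gives
$$\sum_I\sum_{t\in I^+}\langle\Delta_I,z_t\rangle^2\le\|Z\|^2\sum_I|\Delta_I|^2\le L^2\|Z\|^4|a|^2 .$$
The triangle inequality over the $\log_2N$ lengths finishes the proof. □

The class $\mathcal F_\eta$ is invariant under translations, addition of constants, and the scalings $f\mapsto\lambda^2f(\cdot/\lambda)$. For $f\in\mathcal F_\eta$ let $r(x):=\sqrt{2(f(x)-f(x^*))}$. This quantity never increases during a run. Strong convexity and smoothness give
$$\sqrt{1-\eta}\;|x-x^*|\le r(x)\le\sqrt{1+\eta}\;|x-x^*|,\qquad|\nabla f(x)|\ge\sqrt{1-\eta}\;r(x).\tag{1}$$

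## 3 Putting a random path on a level set

We first prescribe successes and failures without reference to any function. Afterwards we construct a function that produces them. Let $|x_1|=1$ and $s_1=\delta/n$ for a constant $\delta\in(0,1/4]$, and write $\delta_t:=ns_t$. Constants in this section may depend on $\delta$.

Cut time into consecutive *groups*. For the 1/5-rule, use groups of 3 or 4 steps in odd phases and of 6 or 7 steps in even phases. For the stepwise rule, use groups of 5 steps. Suppose that each group contains exactly one success. Then the 1/5-rule doubles and halves in turn, and the stepwise rule returns to $s_1$ after each group. In both cases $\delta/2\le\delta_t\le1/2$, and a failure in the first step of a group does not increase the scaling factor.

The *scripted run* places the successes as follows. Let $\xi_t:=\langle x_t,z_t\rangle/|x_t|$. The first step $t$ of a group is its success if

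- $|x_t|>1$ and $\xi_t<0$, or
- $|x_t|\le1$ and $\xi_t\ge0$.

Otherwise the second step of the group is its success.

Put $y_0:=x_1$, so that every search point is one of the $y_t$. Define
$$m_t:=s_tz_t,\qquad b_t:=\frac{|y_t|^2-|x_t|^2}{2|m_t|}=\langle x_t,u_t\rangle+\frac{|m_t|}2 ,$$
and let $\nu:=n^{0.06}$, $k_0:=\lceil n^{0.1}\rceil$, $k_1:=\lceil n^{0.2}\rceil$. The following lemma is proved in Appendix B.

**Lemma 3.** *W.o.p. the first $H$ steps of the scripted run have these properties.*

- (a) *$|m_t|=\Theta(n^{-1/2})$, $|b_t|=O(\sqrt{\nu/n})$, and $|y_t|^2=1+O(\nu/n)$.*
- (b) *$\sum_{t\in I}b_t^2\le C\max\{\#I,k_0\}/n$ for every interval $I$.*
- (c) *$|\langle u_t,v\rangle|\le2\sqrt{\nu/n}\,|v|$ whenever $v$ is a difference of two of the points $y_0,\dots,y_{t-1}$. In particular, this holds for $v=u_i$ with $i<t$.*

We need a dimension-free form of Whitney's extension theorem.

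**Proposition 1** (Wells (1973); see also Azagra, Le Gruyer, and Mudarra (2018)). *Let values $h(p)$ and vectors $g(p)$ be given on a finite set $P\subset\mathbb R^n$. Suppose that for all $p,q\in P$,*
$$\Big|h(q)-h(p)-\tfrac12\langle g(p)+g(q),q-p\rangle\Big|\le\frac L4|q-p|^2-\frac1{4L}|g(q)-g(p)|^2 .$$
*Then $h$ extends to $\mathbb R^n$ with an $L$-Lipschitz gradient that equals $g$ on $P$.*

The hypothesis holds with $L=7M$ if every pair of points satisfies, in at least one of its two orders,
$$|g(q)-g(p)|\le M|q-p|,\qquad|h(q)-h(p)-\langle g(p),q-p\rangle|\le M|q-p|^2.\tag{2}$$

**Lemma 4.** *Assume (a)–(c). For any numbers $\theta_0,\dots,\theta_H\in[-n^{-2},n^{-2}]$ there is $f\in\mathcal F_{C/\ln n}$ with $x^*=0$ and $f(y_t)=1/2+\theta_t$ for all $t\le H$.*

*Proof.* Let $J:=\ln(k_1/k_0)=\Theta(\ln n)$ and
$$w(k):=\max\Big\{0,\ \frac1J\ln\frac{k_1}{\max\{k,k_0\}}\Big\}.$$
So $w$ is non-increasing, equals 1 up to $k_0$, and vanishes from $k_1$ on. At $y_t$ we prescribe
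$$h(y_t):=\frac{1-|y_t|^2}2+\theta_t,\qquad g_t:=-\sum_{i=1}^Hw(|i-t|)\,b_iu_i .$$
At the origin we prescribe value and gradient zero. It suffices to verify (2) with $M=O(1/J)$. Fix $0\le j<t\le H$ and put $k:=\min\{t-j,k_1\}$.

*Distances.* Following the run from $y_j$ to $y_t$ gives
$$y_t-y_j=\sum_{i=j}^t\sigma_im_i,\qquad\frac{|y_t|^2-|y_j|^2}2=\sum_{i=j}^t\sigma_ib_i|m_i| .\tag{3}$$
Here $\sigma_t=1$, and for $j<i<t$ the coefficient $\sigma_i$ is the indicator of a success. Further, $\sigma_j=-1$ if step $j$ is a failure, and otherwise the term $i=j$ is absent.

Any $O(k_1)$ unit vectors with pairwise inner products $O(\sqrt{\nu/n})$ have a Gram matrix within $o(1)$ of the identity. If $t-j\le k_1$, we apply this to the directions in (3). Otherwise we collect all but the last $k_1$ terms into the vector $x_{t-k_1+1}-y_j$, which by (c) is nearly orthogonal to each remaining direction. In both cases $\Omega(k)$ of the last $k$ coefficients equal 1. Hence
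$$|y_t-y_j|^2\ge ck/n.\tag{4}$$

*Gradients.* Let $\rho_i:=\max\{k_0,\min\{|i-j|,|i-t|\}\}$. The definition of $w$ gives
$$\big|w(|i-t|)-w(|i-j|)\big|\le J^{-1}\ln(1+k/\rho_i).$$
By (b), the indices with $\rho_i\le2R$ satisfy $\sum b_i^2\le CR/n$ for every $R\ge k_0$. Only $O(k_1)$ directions occur in $g_t-g_j$. Summing over $R=k_0,2k_0,4k_0,\dots$ therefore yields
$$|g_t-g_j|^2\le\frac C{nJ^2}\sum_RR\,\ln^2(1+k/R)\le\frac{Ck}{nJ^2}.$$
With (4), this is the first inequality of (2). The same calculation shows $|g_j|^2\le Ck_1/(nJ^2)$.

*Values.* If $t-j>k_1$, then $|h(y_t)-h(y_j)|=O(\nu/n)$ and $|g_j|\le C|y_t-y_j|/J$. The second inequality of (2) then follows from (4).

Now let $t-j=k\le k_1$. For $j\le i\le t$, properties (a) and (c) give
$$\langle g_j,m_i\rangle=-w(i-j)\,b_i|m_i|+O(k_1\nu n^{-3/2}).$$
The error term is $O(n^{-1.24})$. By (3),
$$h(y_t)-h(y_j)-\langle g_j,y_t-y_j\rangle=-\sum_{i=j+1}^t\big(1-w(i-j)\big)\sigma_ib_i|m_i|+O(kn^{-1.24}).$$
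If $k\le k_0$, the sum vanishes. If $k>k_0$, we use that for $j<l\le t$,
$$\sum_{i=l}^t\sigma_ib_i|m_i|=\frac{|y_t|^2-|x_l|^2}2=O(\nu/n).$$
The weights $1-w(i-j)$ are monotone and lie in $[0,1]$. Summation by parts thus bounds the weighted sum by $O(\nu/n)=O(n^{-0.04}k/n)$. In both cases (4) gives the second inequality of (2).

Finally, a pair $(0,y_t)$ satisfies (2) because $|y_t|\ge1/2$, while $h(y_t)$ and $|g_t|$ are $O(1/J)$. □

## 4 Blocking steps of arbitrary length

The construction above relies on the step lengths staying in a bounded range. We now leave them entirely to the algorithm.

**Definition 4.** A *line climber* is a deterministic algorithm of the following kind. It knows the whole seed. In step $t$ it is told the restriction of $f$ to the line $\ell_t:=x_t+\mathbb Ru_t$, and it then moves to a point $x_{t+1}=x_t+a_tu_t$ with $f(x_{t+1})\le f(x_t)$.

This includes the (1+1) ES with any deterministic adaptation based on the observed successes or function values.

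In this section only (S5) is used. Within a block it implies
$$\tfrac12|a|^2\le\Big|\sum_ta_tu_t\Big|^2\le\tfrac32|a|^2,\qquad\sum_t\langle u_t,\xi\rangle^2\le\tfrac32|\xi|^2,\qquad\sum_t\langle v_t,\xi\rangle^2\le2|\xi|^2\tag{5}$$
for all $a$ and $\xi$. Here the $v_t$ are the dual vectors in the span of the block: $\langle v_t,u_i\rangle$ is 1 for $i=t$ and 0 otherwise.

Let $\rho_0:=n^{-0.3}$ and $\rho_1:=n^{-0.1}$. We now write $J:=\ln(1+\rho_1^2/\rho_0^2)=\Theta(\ln n)$ and define
$$W(y):=\max\big\{0,\ 1-J^{-1}\ln(1+|y|^2/\rho_0^2)\big\}^3 .$$
The *bump* of step $t$ with coefficient $b_t$ is the $C^2$ function
$$x\mapsto-b_t\,\langle v_t,x-x_t\rangle\,W(x-x_t).$$
It is supported within distance $\rho_1$ of $x_t$, and its derivative at $x_t$ in direction $u_t$ is $-b_t$. It vanishes on all earlier lines of the block. If $a_t=0$, it vanishes on all later ones as well.

The next lemma, proved in Appendix C, shows that many bumps together have little curvature as long as the path keeps moving.

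**Lemma 5.** *Consider a path in one block, and let $\tau_t:=\sum_{i<t}a_i^2$, summed within the block. Let $V$ be a set of steps with $a_t=0$. Suppose that*
$$\sum_{t\in V,\ \tau_t\in I}b_t^2\le K^2(\rho_0^2+|I|)\quad\text{for every real interval }I.\tag{6}$$
*Then the sum of the bumps of the steps in $V$ has a Hessian of norm at most $CK/J$ everywhere, with an absolute constant $C$.*

Fix a constant $\eta\in(0,1/2]$. Consider a $C^2$ function $F\in\mathcal F_\eta$ and an initial part of a run on $F$. Call an open ball with center $o$ *untouched* if no line revealed so far meets it and $F(x)-|x-o|^2/2$ is constant on it.

**Lemma 6.** *There is a constant $\lambda=\lambda(\eta)>0$ with the following property. Given a line climber and an untouched ball of radius $R$, one can change $F$ inside the ball, keeping it $C^2$ and in $\mathcal F_\eta$, so that after $\Theta(n\ln n)$ further steps the ball contains an untouched ball of radius $\lambda R/24$.*

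*Proof.* Normalize to $o=0$ and $R=12$. Choose $K=\Theta(\ln n)$ so that the bound in Lemma 5 is $\eta/2$. Let $\gamma:=n^{-0.4}$. An integer $Q=\Theta(\ln n)$ will be fixed at the end.

*Waiting.* Call a step a *hit* if its line meets the closed unit ball. Run the climber on $F$ for $Qm$ steps, but stop early if a hit is about to occur fewer than $m$ steps after an earlier hit. Let $t_0$ be the first step whose line has not been revealed. At most $Q$ hits precede it.

After an early stop we have $|x_{t_0}|\le4$. To see this, take points $q$ and $q'$ of the unit ball on the line of the earlier hit and on $\ell_{t_0}$. Then $q'-q$ is a combination of the directions of one block, and the coefficient of $u_{t_0}$ has modulus $|q'-x_{t_0}|$. By (5), this is at most $2\sqrt2$.

*Moving the optimum.* Choose a unit vector $e$ with the following properties.

- It is orthogonal to all points on the lines of the hits before $t_0$.
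- $|\langle e,v\rangle|\le\gamma|v|$ for all $v\in\operatorname{span}\{x_t,u_t\}$, where $t$ is a waiting step or $t=t_0$.
- $|\langle e,u_t\rangle|\le\gamma$ for the next $Qm$ steps.

The first condition has codimension at most $2Q$. A uniformly random unit vector satisfying it violates each of the other $O(n\ln n)$ conditions with probability $\exp(-\Omega(n^{0.2}))$. So $e$ exists.

Write $\varphi(x):=\langle e,x\rangle$. Let $\chi$ be a fixed smooth function that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. Define
$$F_0(x):=F(x)-\lambda\,\varphi(x)\,\chi(|x|),$$
where $\lambda\le1/4$ is so small that the new term has a Hessian of norm at most $\eta/2$. This term vanishes on all revealed lines.

Let $U$ be the open ball of radius $\lambda/2$ around $\lambda e$. On $U$ we have $\varphi>\lambda/2$, and $F_0(x)-|x-\lambda e|^2/2$ is constant. Inside the ball of radius 12, all revealed lines satisfy $\varphi\le12\gamma$. So $U$ is untouched. If there was no early stop, we are done. Otherwise we protect $U$ for $Q$ further blocks, starting at $t_0$.

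*Blocking.* At the start of each block we have a level $\Lambda>0$, initially $12\gamma$. The half-space $\{\varphi\le\Lambda\}$ contains the search point, the supports of all bumps added to $F_0$, and the parts of all revealed lines inside the ball of radius 12.

Put $b_t:=\langle\nabla F_0(x_t),u_t\rangle$. Call step $t$ *high* if $\varphi(x_t)\ge\Lambda+2\rho_1$. Call it *eligible* if it is high and $|b_t|\le\rho_0/5$. We keep a counter $\beta$, set to 0 at the start of the block.

- If $t$ is eligible and $\beta+b_t^2\le K^2\rho_0^2$, the step is *blocked*. We add its bump to the function before revealing $\ell_t$, and we increase $\beta$ by $b_t^2$.
- After any other step we replace $\beta$ by $\max\{0,\beta-K^2a_t^2\}$.

We show by induction over the steps that the function stays in $\mathcal F_\eta$, that revealed values never change, that $|x_t|\le8$, and that blocked steps have $a_t=0$.

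All bumps vanish near 0, so the current function $f$ has $\nabla f(0)=-\lambda e$. From $f(x_t)\le f(x_{t_0})$ and $|x_{t_0}|\le4$ we get $|x_t|^2/4-|x_t|/4\le13$, hence $|x_t|\le8$.

A new bump is therefore supported in the ball of radius 12 and in $\{\varphi\ge\Lambda+\rho_1\}$. Its support avoids the lines and bumps from before this block, and it vanishes on the earlier lines of this block.

Since $0\le\beta\le K^2\rho_0^2$ at all times, the blocked steps satisfy (6). Apply Lemma 5 with the current and all future $a_i$ set to zero. It shows that the function remains in $\mathcal F_\eta$. In a blocked step the slope along $\ell_t$ at $x_t$ is zero, so strict convexity forces $a_t=0$. This completes the induction.

*The gain in one block.* In a high step that is not blocked, the slope at $x_t$ is $b_t$. Strong convexity gives $a_tb_t+a_t^2/4\le0$, so $|a_t|\le4|b_t|$. If the step is also eligible, then before it
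$$\beta>K^2\rho_0^2-b_t^2\ge(25K^2-1)\,b_t^2\ge K^2a_t^2 .$$
The counter thus drops by the full amount $K^2a_t^2$. Its total decrease is at most its total increase, so
$$K^2\sum_{t\text{ eligible}}a_t^2\le\sum_tb_t^2.\tag{7}$$

The right side is $O(1)$. Indeed, on the ball of radius 12 the gradient $\nabla F_0(x)$ is a combination of $x$ and $e$ with bounded coefficients. Moreover, $\langle x_t,u_t\rangle=\langle x',u_t\rangle+(\Gamma a)_t$, where $x'$ is the first point of the block. By (5) we have $|a|\le16\sqrt2$, and the claim follows from (5) and (S5).

Now consider any search point of the block after $x'$, and go back to the last preceding step that is not high. That step ends at $\varphi\le\Lambda+2\rho_1+16\gamma$. By (5), (7), and the Cauchy–Schwarz inequality, the eligible steps after it add $O(1/K)$ to $\varphi$. The other high steps have $|b_t|>\rho_0/5$, so they add at most
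$$4\gamma\sum|b_t|\le\frac{20\gamma}{\rho_0}\sum_tb_t^2=O(n^{-0.1}).$$
Passing from search points to lines and supports adds at most $20\gamma+\rho_1$.

Hence the next block can use the level $\Lambda+C_1/K$, for a constant $C_1$ that does not depend on $Q$. With $Q:=\lfloor\lambda K/(4C_1)\rfloor$ the last level is below $\lambda/2$, and $U$ is still untouched. □

## 5 The 1/5-rule under small distortions

In this section the rule with phases is used. We look at one window and number its steps from 1. We normalize to $x^*=0$, $f(0)=0$, and $r(x_1)=1$, and again write $\delta_t:=ns_t$.

**Lemma 7.** *Under (S3), $\delta_t\le\max\{\delta_1,180\}$ throughout the window, and $\delta_{N+1}\le\max\{2^{-B}\delta_1,180\}$.*

*Proof.* By (1), all search points have norm at most $\sqrt2$. A phase with at least $n/5$ successes moves the search point by at least $\delta_t/30$. So every phase with $\delta_t>90$ ends with a halving. □

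The next lemma must hold for all functions at once. We show that each run is close to a run on Sphere in which few decisions are inverted, and that such runs are few enough for a union bound.

**Lemma 8.** *There are constants $B$ and $c$ such that w.o.p. the following holds for every window within the first $H$ steps, every $f\in\mathcal F_{c/\ln n}$, and every state at the start of the window. If $\delta_1\le720$ and $r(x_{N+1})\ge1/2$, then $s_{N+1}\ge2^{B/2}s_1$.*

*Proof.* *Shadow runs.* A shadow is specified by

- a point $\tilde x_1$ from a $B^{-11}$-net of the ball of radius 2,
- a multiple $\tilde\delta_1\in[0,720]$ of $n^{-3}$, and
- a set $D$ of at most $4n$ steps.

There are at most $(5B^{11})^n\cdot721n^3\cdot B^{4n}\le B^{16n}$ shadows.

The *margin* of step $t$ is $M_t:=\langle\tilde x_t,z_t\rangle+\tilde\delta_t/2$. The shadow accepts the move $\tilde\delta_tz_t/n$ iff $M_t\le0$, except that this decision is inverted for $t\in D$. It adapts $\tilde\delta_t$ by the 1/5-rule. It stops as soon as $|\tilde x_t|\notin[1/4,2]$ or $\tilde\delta_t>720$. Given the past, $M_t$ is normal with mean $\tilde\delta_t/2$ and variance $|\tilde x_t|^2$.

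Call a step a *tie* if $|M_t|\le B^{-10}$. This has conditional probability at most $4B^{-10}$. So a given shadow has at least $3n$ ties with probability at most
$$\binom N{3n}(4B^{-10})^{3n}\le(64B^{-27})^n .$$

Call a step *good* if $M_t\le-1/100$. This has conditional probability at least some absolute constant $p_0>0$, and at least $0.46$ if $\tilde\delta_t\le1/50$. Call a completed phase *poor* if it has fewer than $p_0n/2$ good steps, or if $\tilde\delta_t\le1/50$ and it has fewer than $n/3$. By Chernoff bounds, a phase is poor with conditional probability at most $e^{-c_0n}$, where $c_0$ is absolute. So a given shadow has at least $B/8$ poor phases with probability at most $2^Be^{-c_0nB/8}$.

For large $B$, a union bound shows that w.o.p. all shadows in all windows have fewer than $3n$ ties and fewer than $B/8$ poor phases.

*Every run has a shadow.* Take a run as in the statement. Round $x_1$ to the net and round $\delta_1$ down to the grid. Let $(\tilde x_t,\tilde\delta_t)$ copy the decisions of the run. Then
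$$\delta_t-\tilde\delta_t=O(n^{-3}),\qquad x_t-\tilde x_t=x_1-\tilde x_1+O(n^{-2}).$$
By (1) and Lemma 7, the stopping conditions never apply.

Let $M_t^*:=(f(y_t)-f(x_t))/s_t$ and $p_t:=M_t^*-M_t$. By (S1) and $\eta=o(1)$, we have uniformly in $t$
$$p_t=\langle x_1-\tilde x_1,z_t\rangle+\langle\nabla h(x_t),z_t\rangle+o(1).$$
Regard the three terms as vectors in $\mathbb R^N$. By (S2), the first has norm at most $2B^{-10.5}\sqrt n$. For the second, use $|\nabla h(x_1)|\le2\eta$ and Lemma 2 with $|a|\le720\sqrt N/n$. This bounds its norm by $C_B\,\eta\ln n\,\sqrt n$, where $C_B$ depends only on $B$. Choosing first $B$ large and then $c$ small, we obtain
$$|p|\le B^{-10}\sqrt n.\tag{8}$$

If the decision in step $t$ disagrees with the test $M_t\le0$, then $|M_t|\le|p_t|$. By (8), all but at most $n$ such steps are ties. If there were $4n$ disagreements, the first $4n$ would form a set $D$ whose shadow has $3n$ ties. Hence there are fewer, and $(\tilde x_t,\tilde\delta_t)$ is itself a shadow.

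*Counting phases.* By (8), for large $B$ at most $p_0n/4$ steps have $|p_t|>1/200$. Every other good step is a success of the true run and lowers $f$ by at least $\delta_t/(200n)$.

Consider a phase that is not poor. If $\tilde\delta_t>1/50$, it lowers $f$ by at least $p_0/40000$. Since $f(x_1)=1/2$, there are at most $20000/p_0\le B/8$ such phases. If $\tilde\delta_t\le1/50$, it has at least $n/3-p_0n/4\ge n/5$ successes and ends with a doubling. Altogether at least $3B/4$ of the $B$ phases end with a doubling. □

## 6 Runtime with a fixed seed

We begin with the two sides of the threshold.

**Theorem 1.** *Fix $\delta\in(0,1/4]$, a point $x_1\ne0$, and $s_1=\delta|x_1|/n$. Let the (1+1) ES use either version of the 1/5-rule. There is a constant $C=C(\delta)$ such that w.o.p. the seed admits a function $f\in\mathcal F_{C/\ln n}$ with $x^*=0$ on which*
$$f(x_t)=f(x_1)\quad\text{and}\quad|x_t|=(1+o(1))\,|x_1|\qquad\text{for all }t\le H.$$

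*Proof.* Scale to $|x_1|=1$. Apply Lemmas 3 and 4 with $\theta_t=n^{-2}$ for the failures of the scripted run and $\theta_t=0$ for all other $t$. By induction on $t$, the run on $f$ has $f(x_t)=1/2$ and accepts exactly the scripted successes. It therefore equals the scripted run. □

The acceptance of equal values is not essential. With $\theta_t=-t/(Hn^2)$ for the successes, every success is a strict improvement, and the run is the same.

**Theorem 2.** *There are absolute constants $c$ and $C$ such that w.o.p. the seed has the following property. For all $f\in\mathcal F_{c/\ln n}$, $x_1\ne x^*$, $s_1>0$, and $\varepsilon\in(0,1/2]$, the (1+1) ES using the 1/5-rule with phases satisfies*
$$T(f,\varepsilon)\le Cn\left(\ln\frac1\varepsilon+\Big|\ln\frac{ns_1}{|x_1-x^*|}\Big|\right),$$
*provided that the right side is at most $H$.*

*Proof.* Suppose that the target has not been reached after $k$ windows, where $kN\le H$. Let $r_j$ and $s^{(j)}$ be the values of $r$ and of the scaling factor at the start of window $j$. Put
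$$q_j:=\log_2\frac{ns^{(j)}}{180\,r_j},\qquad\Pi:=\log_2\frac{r_1}{r_{k+1}} .$$
By (1), $\Pi\le\log_2(1/\varepsilon)+1$. At most $\Pi$ windows halve $r$.

With $q^+:=\max\{q,0\}$, Lemma 7 gives
$$q_{j+1}^+\le(q_j-B)^++\log_2(r_j/r_{j+1}).$$
So at most $(q_1^++\Pi)/2$ windows have $q_j>2$.

By Lemma 8, each remaining window multiplies the scaling factor by at least $2^{B/2}$. No window divides it by more than $2^B$, and by Lemma 7 it never exceeds $2^{|q_1|}s_1$. Hence there are $O(\Pi+|q_1|)$ remaining windows, and $k=O(\Pi+|q_1|)$. □

Finally, we determine what the best adaptation can achieve.

**Theorem 3.** *Fix $\eta\in(0,1/2]$ and a point $x_1$ with $|x_1|=1$, and consider the functions $f\in\mathcal F_\eta$ with $|x^*|\le1/2$. There are positive constants $c$, $C$, $\varepsilon_0$, depending only on $\eta$, such that w.o.p. the seed has the following properties for all $\varepsilon\in[2^{-\sqrt H},\varepsilon_0]$.*

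1. *For every line climber there is such a function with $T(f,\varepsilon)\ge c\,n\ln n\cdot\ln(1/\varepsilon)$.*
2. *With a suitable predetermined sequence of scaling factors, the (1+1) ES has $T(f,\varepsilon)\le C\,n\ln n\cdot\ln(1/\varepsilon)$ on every such function.*

*Proof.* For the lower bound, start with $F(x)=|x|^2/2$ and the untouched ball of radius $1/2$ around the origin. Apply Lemma 6 $k$ times. This takes $\Theta(kn\ln n)$ steps. The resulting function $f$ agrees with all revealed restrictions, so the constructed run is the run on $f$.

The minimizer of $f$ is the center of the last untouched ball, whose radius is $(\lambda/24)^k/2$. No search point has entered this ball, and $|x_1-x^*|\le3/2$. So the target is missed as long as $(\lambda/24)^k>3\varepsilon$. For $\varepsilon\le\varepsilon_0$ this allows $k=\Theta(\ln(1/\varepsilon))$.

For the upper bound, we work in stages with $R=2,1,1/2,\dots$ and maintain $r\le R$ at the start of each stage. By (1), this holds initially. A stage uses the scaling factor $s=c'R/(n\ln n)$ for a small constant $c'$.

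Suppose that $r\ge R/2$ at the start of a window. By (1), the gradient $g$ there has $|g|\ge R/3$. Step $t$ lowers $f$ by at least
$$s\Big(\max\{0,-\langle g,z_t\rangle\}-|\langle\nabla f(x_t)-g,z_t\rangle|-s|z_t|^2\Big).$$
By (S1), (S2), (S4), and Lemma 2 with $L=3/2$, the window lowers $f$ by at least
$$sN\Big(\frac R{12}-6sN\lceil\log_2N\rceil-2sn\Big)=\Omega(R^2/\ln n).$$
Since $f-f(x^*)\le R^2/2$, a fixed number $O(\ln n)$ of windows ensures $r\le R/2$. After $O(\ln(1/\varepsilon))$ stages the target is reached. □

The lower bound uses only (S5). It therefore also holds for the coordinate directions in cyclic order, with any deterministic monotone line search. It is not caused by a lack of information, since gradient descent with finite differences is deterministic and needs $O(n)$ evaluations per halving on these functions. The loss comes from having to move monotonically along lines that are known in advance.

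All statements are asymptotic, and the threshold is located only up to a constant factor. We have not proved Theorem 2 for the stepwise rule. The lower bounds also leave open what can be achieved with specially designed, strongly correlated mutation vectors.

## A Proof of Lemma 1

For $k\le l$, the singular values of a standard Gaussian $l\times k$ matrix lie within $\sqrt k+\tau$ of $\sqrt l$ with probability at least $1-2e^{-\tau^2/2}$ (Davidson and Szarek (2001)). This gives (S1) with $\tau=n^{1/4}$ and (S2) with $\tau=\sqrt N/2$. These failure probabilities, and those below, are $\exp(-\Omega(\sqrt n))$. They therefore allow a union bound over the horizon.

For (S3), note that $|\sum_{t\in S}z_t|^2/\#S$ is $\chi^2$-distributed with $n$ degrees of freedom. It is below $n/180$ with probability at most $(e/180)^{n/2}\le8^{-n}$. A phase has $2^n$ subsets.

For (S4), fix a unit vector $g$. The sum has mean $N/\sqrt{2\pi}$ and is a $\sqrt N$-Lipschitz function of the Gaussian entries. So it is below $0.3N$ with probability at most $e^{-N/250}$. For large $B$ this allows a union bound over a $1/40$-net of the unit sphere of size $81^n$. By (S2), passing to the nearest net point changes the sum by at most $N/20$.

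For (S5), the singular value bound and (S1) show that the Gram matrix of any $k\le m$ consecutive $u_t$ is within $O(\sqrt{k/n}+n^{-1/4})$ of the identity. Halve the block recursively. This writes $\Gamma$ as a sum of $\lceil\log_2m\rceil$ matrices. The matrix of level $j\ge0$ consists of pieces with disjoint rows and disjoint columns. Each piece is an off-diagonal submatrix of the Gram matrix of at most $\lceil m/2^j\rceil$ consecutive vectors. Therefore
$$\|\Gamma\|\le\sum_jO\big(\sqrt{\alpha2^{-j}}+n^{-1/4}\big)=O(\sqrt\alpha)+o(1),$$
which is at most $1/4$ for small $\alpha$. □

## B Proof of Lemma 3

The point $x_t$ and the factor $s_t$ are determined by $z_1,\dots,z_{t-1}$. So the $\xi_t$ are independent and standard normal. W.o.p. (S1) holds, all $|\xi_t|$ are at most $\sqrt\nu$, and $\sum_{t\in I}\xi_t^2\le4\,\#I$ for all intervals with $\#I\ge k_0$.

For a vector $v$ determined by the past, $|\langle z_t,v\rangle|>\sqrt\nu\,|v|$ has probability at most $2e^{-\nu/2}$. A union bound over $O(H^3)$ choices gives (c).

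It remains to control $E_t:=n(|x_t|^2-1)/2$, which we do by a drift argument in the manner of Hajek (1982). Accepting step $t$ changes this quantity by
$$d_t:=\delta_t|x_t|\xi_t+\frac{\delta_t^2|z_t|^2}{2n}.$$
Consider a group that starts at time $t$ with $|E_t|\le\nu$, so that $|x_t|\in[0.9,1.1]$. Let $X$ be the change of $E$ in this group. If $E_t>0$, the conditional mean of $X$ is at most
$$-\frac{0.9\,\delta_t}{\sqrt{2\pi}}+\frac{\delta_t^2}2\le-\frac{\delta_t}{10}\le-\frac\delta{20}.$$
If $E_t\le0$, it is at least $0.9\,\delta_t/\sqrt{2\pi}\ge\delta/20$.

Put $Y:=X$ in the first case and $Y:=-X$ in the second. Put $Y:=0$ for all groups from the first one that starts with $|E_t|>\nu$. The conditional expectation of $e^{|Y|}$ is bounded. Hence there is a constant $\kappa>0$ for which that of $e^{\kappa Y}$ is at most 1.

By Markov's inequality and a union bound, w.o.p. every $|Y|$ is below $\nu/2$, and so is every sum of $Y$ over consecutive groups. At the start of the run, and after each change between $E>0$ and $E\le0$, we then have $|E|<\nu/2$. Until the next such change, $|E|$ grows by less than $\nu/2$. Thus $|E_t|\le\nu$ throughout.

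Finally, $n(|y_t|^2-1)/2=E_t+d_t=O(\nu)$ and $|b_t|\le C(1+|\xi_t|)/\sqrt n$. This gives (a) and (b). □

## C Proof of Lemma 5

Let $h$ be the sum of the bumps. Fix a point $x$ and a unit vector $\xi$. Write $W_t:=W(x-x_t)$ and $D_t:=\rho_0^2+|x-x_t|^2$. Differentiation gives
$$|\partial_\xi W_t|\le\frac{6\,|\langle x-x_t,\xi\rangle|}{JD_t},\qquad|\partial_\xi^2W_t|\le\frac{30}{JD_t}.$$

Let $x_k$ be a point of the path nearest to $x$, and put $\rho^2:=\rho_0^2+|x-x_k|^2$. For $t\in V$ we have $\langle v_t,x_k-x_t\rangle=0$, because $a_t=0$. Hence
$$\partial_\xi^2h(x)=-\sum_{t\in V}b_t\Big(2\langle v_t,\xi\rangle\,\partial_\xi W_t+\langle v_t,x-x_k\rangle\,\partial_\xi^2W_t\Big).$$
The Cauchy–Schwarz inequality and (5) yield
$$|\partial_\xi^2h(x)|^2\le\frac C{J^2}\sum_{t\in V}\frac{b_t^2}{D_t^2}\Big(\rho^2+\langle x_t-x_k,\xi\rangle^2\Big).\tag{9}$$

Assign $t\in V$ to the class $V_j$, where $j\ge0$ is least with $|\tau_t-\tau_k|\le4^j\rho^2$. By the choice of $x_k$ we have $D_t\ge\rho^2$ and $|x_t-x_k|\le2|x-x_t|$. With (5), this gives $D_t\ge4^j\rho^2/32$ on $V_j$. By (6),
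$$\sum_{t\in V_j}\frac{b_t^2}{D_t^2}\le\frac{CK^2}{4^j\rho^2}.\tag{10}$$

Let $P_j$ be the set of steps $i$ for which both $\tau_i$ and $\tau_{i+1}$ are within $4^j\rho^2$ of $\tau_k$, and let $P_{-1}:=\emptyset$. Then $\sum_{i\in P_j}a_i^2\le2\cdot4^j\rho^2$. Define $\omega_j\ge0$ by
$$\omega_j^2:=\sum_{i\in P_j\setminus P_{j-1}}\langle u_i,\xi\rangle^2 .$$
By (5), $\sum_j\omega_j^2\le3/2$. For $t\in V_j$, all steps between $x_k$ and $x_t$ belong to $P_j$. Therefore
$$|\langle x_t-x_k,\xi\rangle|\le\sqrt2\,\rho\sum_{l\le j}2^l\omega_l .$$

Inserting this and (10) into (9) gives
$$|\partial_\xi^2h(x)|^2\le\frac{CK^2}{J^2}\sum_{j\ge0}\Big(4^{-j}+\Big(\sum_{l\le j}2^{l-j}\omega_l\Big)^2\Big).$$
By Young's convolution inequality, the sum is at most $4/3+4\sum_l\omega_l^2\le8$. □
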